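# Exactly unbiased and positive definite covariance estimation for lattice processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the covariances of a stationary process should be unbiased, and its values should be covariances. The usual nonparametric estimators have at most one of these properties. Bias corrections destroy positive definiteness, while tapers and projections restore it at the price of bias.

We show that both properties can be had exactly. For every dimension and every finite set of lags, we construct an estimator that is a valid covariance for every data set. It is unbiased for every stationary $\ell$-dependent field with finite variance and unknown mean. The sides of the grid need only exceed a constant multiple of $\ell$, and this order is necessary. Under fourth moments, the estimator is asymptotically equivalent to the sample covariance. For linear fields with exponentially decaying coefficients, its bias can be made exponentially small in the side length. The estimator is not a quadratic form in the data, and we prove that it cannot be one. For time series, a second construction lets the number of lags grow as a power of the sample size.

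## 1. Introduction

Estimated covariances are the input of kriging, simulation and much of the inference for spatial data. These uses require positive definiteness, since otherwise some linear combination of the observations receives a negative variance. They also suffer from bias, which on a lattice can be as large as the sampling error. A basic question is therefore whether a nonparametric covariance estimator can be positive definite and unbiased at once.

The classical estimators force a choice. Consider a $d$-dimensional grid of side $n$, and let the mean be known. Dividing the lagged products by the total sample size gives a positive definite estimator with bias of order $n^{-1}$. Guyon (1982) divides by the number of pairs, which removes the bias but loses positive definiteness. The tapers of Dahlhaus and Künsch (1987) keep positive definiteness and reduce the bias to order $n^{-2}$. This is negligible against the standard error $n^{-d/2}$ only for $d\le3$.

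An unknown mean adds a second bias. For time series whose covariances vanish beyond some lag, Vogelsang and Yang (2016) remove it exactly; see also Tecuapetla-Gómez and Munk (2017) and Li (2024). Fioravanti and Jentsch (2026), our starting point, obtain such a correction for planar lattices. They find that both normalizations lead to the same corrected estimator, which need not be positive definite, and they repair it by truncating negative eigenvalues. Related repairs appear in Hall et al. (1994), Jentsch and Politis (2015) and Das et al. (2020), and Bilchouris and Olenko (2026) give a survey. These repairs are not designed to preserve the expectation. In other settings, nonnegativity and unbiasedness are known to be incompatible (Pukelsheim, 1981; Hoeffding, 1984; Jacob and Thiery, 2015).

This paper shows that for finitely dependent fields they are compatible. We know of no earlier estimator with both properties on a general set of lags. There are four results.

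1. For a fixed set of lags, an explicit estimator is always a valid covariance and is exactly unbiased for all stationary $\ell$-dependent fields with unknown mean, provided $n\ge K\ell$ (Theorem 3.1). This holds in every dimension and needs only second moments.
2. The hypotheses are sharp in three respects (Theorem 2.1). The side length must be of order at least $\ell$. Independence beyond lag $\ell$ cannot be weakened to zero correlation. No quadratic form has both properties.
3. Nothing is lost in asymptotic variance (Theorem 3.2). For linear fields of infinite range, the bias is controlled by the tail of the coefficients (Proposition 3.1).
4. A grid of polynomial size in the range and the largest lag suffices for an unbiased positive semidefinite covariance matrix (Theorem 3.3).

The construction rests on one observation. An unbiased quadratic estimate can only be invalid if the periodogram concentrates on a thin set of frequencies. A portmanteau statistic detects such concentration, and sign symmetry centers that statistic exactly. Adding a small multiple of it supplies spectral mass where it is needed and leaves the expectation unchanged.

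Section 2 fixes the setting and gives the lower bound. Section 3 presents the estimators and their properties, and Section 4 concludes. The proofs are in the appendices.

## 2. The bias of valid covariance estimators

### 2.1. Lattice processes: setup and notation

Let $X=\{X_t,\ t\in\mathbb Z^d\}$ be a real field with mean $\mu$ and covariance function $C(h)=\operatorname{Cov}(X_{t+h},X_t)$. Distances are measured in the norm $|h|=\max_i|h_i|$.

**Assumption 2.1** (Finite range). The field $X$ is strictly stationary with finite variance. For an integer $\ell\ge1$, its restrictions to any two sets at distance greater than $\ell$ are independent.

We write $\mathcal D_\ell$ for this class. It contains every stationary Gaussian field with $C(h)=0$ for $|h|>\ell$. It also contains every square integrable moving function, linear or not, of an i.i.d. field over a window of diameter $\ell$.

The field is observed on $G_n=\prod_{i=1}^d\{1,\dots,n_i\}$. Put $N=\prod_i n_i$ and $n_*=\min_i n_i$. For a cutoff $m\ge1$, the target is $C$ on $W_m=\{h:|h|\le m\}$. An *estimator* is a Borel map from $\mathbb R^{G_n}$ to the even sequences on $W_m$. The standard estimator is
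$$
\widehat C(h)=\frac1{N_h}\sum_{t,\,t+h\in G_n}(X_{t+h}-\overline X)(X_t-\overline X),\qquad N_h=\prod_i(n_i-|h_i|).
$$

Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ refer to the uniform probability measure, denoted by $\operatorname{vol}$. For a finitely supported array $v$, let $\|v\|$ be its Euclidean norm and $\hat v(\xi)=\sum_tv_te^{-it\cdot\xi}$. For real $v$, put
$$
r_v(h)=\sum_tv_{t+h}v_t=\int e^{ih\cdot\xi}|\hat v(\xi)|^2\,d\xi .
$$

### 2.2. Valid covariance estimates

An even sequence $c$ on $W_m$ is *valid* if it is the restriction of a covariance function on $\mathbb Z^d$. Equivalently, $c(h)=\int\cos(h\cdot\xi)\,F(d\xi)$ for a finite measure $F\ge0$. A valid estimate thus extends to a positive semidefinite covariance matrix on any set of sites.

Let $\mathcal P_m$ be the space of real even trigonometric polynomials $p(\xi)=\sum_{h\in W_m}p_he^{ih\cdot\xi}$, and put $\langle p,c\rangle=\sum_hp_hc(h)$. The valid sequences form the convex cone generated by a compact subset of the hyperplane $c(0)=1$, so this cone is closed. By separation,
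$$
c\text{ is valid}\iff\langle p,c\rangle\ge0\ \text{ for all nonnegative }p\in\mathcal P_m. \tag{2.1}
$$

Validity implies that the matrix
$$
\Sigma(c)=\big(c(u-v)\big)_{u,v\in\{0,\dots,m\}^d}
$$
is positive semidefinite. The converse holds for $d=1$ by the Fejér–Riesz theorem, but fails in general for $d\ge2$ (Rudin, 1963).

### 2.3. A lower bound for all estimators

We first record what cannot be done, even when the mean is known.

**Theorem 2.1** (Unavoidable bias). *There are absolute constants $c_0>0$ and $K_0\in\mathbb N$ with the following property. Let $m\ge4$, and let $T$ be any estimator for which $\Sigma(T)$ is always positive semidefinite. Then there is a bounded centered field in $\mathcal D_{K_0n_*}$, with $C(0)>0$ and $C=0$ outside $W_4$, under which either $T$ is not integrable or*
$$
\max_{h\in W_4}|\mathbb ET(h)-C(h)|\ge c_0\,n_*^{-4}\,C(0).
$$

**Remark 2.1** (On the lower bound). Let $m\ge4$.

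(i) A valid estimator that is unbiased on $\mathcal D_\ell$ can exist only if $n_*>\ell/K_0$.

(ii) On no grid is a valid estimator unbiased for all fields whose *covariances* vanish outside $W_m$. This is the class on which the estimator of Fioravanti and Jentsch (2026) is exactly unbiased. No repair of their estimator can retain that property in full.

(iii) For centered fields, the expectation of a quadratic form depends only on $C$. The Gaussian field with the covariance function in Theorem 2.1 belongs to $\mathcal D_4$. Hence no valid estimator made of quadratic forms is unbiased on $\mathcal D_4$, however large the grid.

## 3. Unbiased and valid covariance estimation

### 3.1. Construction and main result

The nonlinear ingredient is the following statistic. For a finitely supported complex array $v=(v_j)_{j\in\mathbb Z^d}$, let $Q(0)=0$ and otherwise
$$
Q(v)=\frac1{\|v\|^2}\sum_{\substack{j_1+j_2=j_3+j_4\\ j_1\notin\{j_3,j_4\}}}v_{j_1}v_{j_2}\bar v_{j_3}\bar v_{j_4}
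=\frac{\int|\hat v|^4+\sum_j|v_j|^4}{\|v\|^2}-2\|v\|^2 . \tag{3.1}
$$
Up to the factor $\|v\|^2$, this is a sum of squared autocorrelations as in Box and Pierce (1970), with the diagonal terms removed. We center it by sign symmetry, as Efron (1969) does for self-normalized sums.

Put $A=(m+1)d$ and $s=(A+1)\ell$, and choose an integer block size $b$ with $2s\le b\le n_*/3$. Let $g$ be the $A$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}^d$. Define the taper and its lagged products by
$$
\tau=g*\mathbf 1_{\{1,\dots,b\}^d},\qquad H=r_\tau .
$$
Then $0\le\tau\le1$, the support of $\tau$ lies in $\{1,\dots,b+s-\ell\}^d$, and $\tau=1$ on a cube of side $b-A(\ell-1)$. In particular,
$$
(b-s)^d\le H(h)\le(b+s)^d,\qquad h\in W_m. \tag{3.2}
$$

For a finitely supported real array $z$ and a frequency $\omega\in\mathbb T^d$, we apply a band-pass filter and evaluate $Q$ on each sublattice of spacing $s$:
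$$
y^\omega_t=\ell^{d/2}\sum_ug_ue^{i\omega\cdot u}z_{t-u},\qquad
Z_z(\omega)=\sum_{a\in\{0,\dots,s-1\}^d}Q\big((y^\omega_{a+sj})_{j\in\mathbb Z^d}\big).
$$
Then we set
$$
\Phi_z(h)=\frac{r_z(h)}{H(h)}+\frac{\sqrt{\ell/b}}{H(0)}\int\cos(h\cdot\omega)\,Z_z(\omega)\,d\omega,\qquad h\in W_m. \tag{3.3}
$$

Finally, let $u_1,\dots,u_J$ be the points of $(b+s)\mathbb Z^d$ for which $u_i+\{1,\dots,b+s\}^d\subset G_n$. Their number is $J=\prod_i\lfloor n_i/(b+s)\rfloor\ge2$. The estimator averages $\Phi$ over tapered differences of blocks:
$$
\widehat C^\dagger(h)=\binom J2^{-1}\sum_{i<j}\Phi_{z^{ij}}(h),\qquad
z^{ij}_t=\tau_t\,\frac{X_{u_i+t}-X_{u_j+t}}{\sqrt2}. \tag{3.4}
$$

**Theorem 3.1** (Exact unbiasedness and validity). *For all $d,m\ge1$ there is an integer $K_1=K_1(m,d)\ge2(A+1)$ such that the following holds whenever $\ell\ge1$ and $K_1\ell\le b\le n_*/3$.*

*(a) For every $X\in\mathcal D_\ell$ and every $h\in W_m$, we have $\mathbb E\widehat C^\dagger(h)=C(h)$.*

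*(b) For every data set, $\widehat C^\dagger$ is valid. The matrix $\Sigma(\widehat C^\dagger)$ is strictly positive definite unless all $z^{ij}$ vanish.*

Together with Theorem 2.1, this determines the order of the required grid size.

**Corollary 3.1** (Threshold). *Let $m\ge4$. A valid estimator that is unbiased on $\mathcal D_\ell$ exists if $n_*\ge3K_1\ell$. It does not exist if $n_*\le\ell/K_0$.*

**Remark 3.1** (On the estimator).

(i) The estimator is location invariant and homogeneous of degree two. Differencing across gaps longer than $\ell$ is a standard way to remove the mean (Tecuapetla-Gómez and Munk, 2017). Here it also creates the symmetry that centers $Q$, so $X$ itself need not be symmetric.

(ii) The constant $K_1$ does not depend on $\ell$ or on the distribution. The range may be a fixed fraction of the side length, and the spectral density may have zeros.

(iii) A valid extension of $\widehat C^\dagger$ will in general not vanish outside $W_m$. This is unavoidable, by a boundary argument of the kind used by Hoeffding (1984). If the extension of an unbiased estimator $T$ by zero were always positive definite, then $\sum_hT(h)\ge0$. This sum has mean zero for the Gaussian field $\varepsilon_t-\varepsilon_{t-e_1}$, whose law on $G_n$ has a positive density. It would thus vanish almost everywhere, contradicting unbiasedness for Gaussian white noise $\varepsilon$.

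### 3.2. Mean-squared error analysis

To compare variances we need fourth moments.

**Assumption 3.1** (Summable cumulants). We have $\mathbb EX_0^4<\infty$ and
$$
\sum_h|C(h)|+\sum_{h_1,h_2,h_3}|\operatorname{cum}(X_0,X_{h_1},X_{h_2},X_{h_3})|\le B .
$$

Every field in $\mathcal D_\ell$ with a finite fourth moment satisfies this for some $B$.

**Theorem 3.2** (Equivalence to the standard estimator). *Let Assumptions 2.1 and 3.1 hold, and let $K_1\ell\le b\le n_*/3$. Then, for $h\in W_m$,*
$$
N\,\mathbb E\big(\widehat C^\dagger(h)-\widehat C(h)\big)^2\le K(m,d,B)\Big(\frac{\ell^{d+1}}b+\frac b{n_*}\Big).
$$

For a fixed field, the bound tends to zero if $b\to\infty$ and $b/n_*\to0$. The two estimators then have the same limiting distribution and the same first-order mean-squared error, in every dimension.

### 3.3. Asymptotic theory for linear processes

Validity holds for all data. Outside $\mathcal D_\ell$, only the bias and the variance are therefore in question.

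**Assumption 3.2** (Linear process). We have $X_t=\mu+\sum_j\psi_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are i.i.d. and centered with finite variance, and $0<\sum_j\psi_j^2<\infty$.

**Proposition 3.1** (Infinite range). *Let Assumption 3.2 hold, let $h\in W_m$, and put $\Delta_\ell^2=\sum_{|j|>\ell/2}\psi_j^2\big/\sum_j\psi_j^2$.*

*(a) If $K_1\ell\le b\le n_*/3$, then*
$$
|\mathbb E\widehat C^\dagger(h)-C(h)|\le K(m,d)\,(b/\ell)^d\,\Delta_\ell\,C(0).
$$

*(b) Suppose that $\mathbb E\varepsilon_0^4<\infty$ and that $\psi_j=O(|j|^{-r})$ for every $r$. Let $n_*\to\infty$ with $\log N=O(\log n_*)$, and take $\ell=\lceil n_*^{1/(d+3)}\rceil$ and $b=\ell^{d+2}$. Then the bias is $O(N^{-r})$ for every $r$, and $\sqrt N\,\mathbb E|\widehat C^\dagger(h)-\widehat C(h)|\to0$.*

**Example 3.1** (Exponential covariance). Fioravanti and Jentsch (2026) simulate Gaussian fields with
$$
C(h)=\sigma^2\exp\{-(|h_1|+|h_2|+\beta|h_1-h_2|)/\lambda\},\qquad\beta\in[0,1].
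$$
The spectral density is real analytic. It is also positive, being the convolution of the positive density for $\beta=0$ with a probability measure. Its square root is thus analytic, and Assumption 3.2 holds with exponentially decaying coefficients. Taking $\ell=\lfloor n_*/(3K_1)\rfloor$ and $b=K_1\ell$ gives a valid estimator with bias $O(e^{-cn_*})$. The choice in part (b) gives a bias below every power of $N$, together with the normal limit in their Proposition 3.1.

### 3.4. Growing cutoff parameters

Theorem 3.1 does not control the growth of $K_1$ in $m$. A variant of the construction needs only a grid of polynomial size.

**Theorem 3.3** (Polynomial grid size). *There is a constant $K(d)$ such that, whenever $n_*\ge K(d)(m+\ell)^{6d+9}$, some location invariant estimator $T$ is unbiased on $\mathcal D_\ell$ at all lags in $W_m$ and has $\Sigma(T)$ positive semidefinite for every data set. For $d=1$, this estimator is valid.*

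## 4. Conclusion

For finitely dependent fields, the conflict between unbiasedness and positive definiteness is a limitation of quadratic estimators. A small nonlinear term with mean zero removes it, without a loss in asymptotic variance, once the grid is large compared with the range of dependence.

Our results concern what is attainable. The constant $K_1$ comes from a compactness argument, the exponent in Theorem 3.3 has not been optimized, and we have not studied performance on small grids. It remains open whether $n_*\ge K(d)(m+\ell)$ suffices.

## Appendix A. Proof of Theorem 2.1

All constants in this appendix are absolute. We may assume $n_*=n_1$. Suppose that, under every field of the stated kind, $T$ is integrable and has bias at most $\beta C(0)$ on $W_4$. It suffices to prove $\beta\ge cn_1^{-4}$.

We use only the lags $he_1$ with $|h|\le4$, and regard $T$ as a sequence on $\{-4,\dots,4\}$. By the Fejér–Riesz theorem, this sequence is valid.

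**Step 1: sparse pulses.** Let $Y$ be a bounded, centered, nonzero random array, supported in a fixed interval of length at most $K_0n_1$ on the first axis. Assume that $\mathbb Er_Y$ vanishes beyond lag $4$. Take independent copies $Y^{(u)}$ and independent Bernoulli$(\alpha)$ variables $\eta_u$, and put
$$
X_t=\sum_{u\in\mathbb Z^d}\eta_uY^{(u)}_{t-u}.
$$
This field is of the stated kind and has covariance $\alpha\,\mathbb Er_Y$. Only finitely many $u$ affect the data. Hence $\mathbb ET$ is a polynomial in $\alpha$, whose constant term is the value of $T$ at the zero data set.

Let $\alpha\to0$. The bias bound forces the constant term to vanish, and the linear term then satisfies
$$
\Big|\mathbb E\sum_uT[Y_{\cdot-u}](h)-\mathbb Er_Y(h)\Big|\le\beta\,\mathbb Er_Y(0),\qquad|h|\le4. \tag{A.1}
$$
Here $T[x]$ is the estimate computed from the restriction of $x$ to $G_n$.

**Step 2: modulation.** Let $L=K'n_1$ for a large constant $K'$. For one of the three functions $f\in C_c^\infty(\mathbb R)$ fixed in Step 3, take
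$$
Y_t=\sqrt2\,f(t/L)\cos(\theta t+U),\qquad t\in\mathbb Z,
$$
with $U$ uniform on $\mathbb T$. We choose $K_0$ so large that the support condition holds. Write $f_L=f(\cdot/L)$. For fixed $\theta$, let
$$
M_{f,\theta}=\mathbb E\sum_uT[Y_{\cdot-u}],\qquad R_{f,\theta}(h)=\mathbb Er_Y(h)=r_{f_L}(h)\cos(h\theta).
$$

Now draw $\theta$ from a density that is a trigonometric polynomial of degree at most $4$. Then $\mathbb Er_Y$ vanishes beyond lag $4$, so (A.1) applies. The uniform density shows in particular that $M_{f,\theta}$ is integrable in $\theta$. If $\gamma$ is a real trigonometric polynomial of degree at most $4$ with $|\gamma|\le1$, writing $\gamma=(2+\gamma)-2$ gives
$$
\Big|\int\gamma(\theta)\,(M_{f,\theta}-R_{f,\theta})(h)\,d\theta\Big|\le5\beta\,r_{f_L}(0)\le K\beta L. \tag{A.2}
$$

**Step 3: three envelopes.** Let $\mathcal I=[-3\pi/4,3\pi/4]$. We choose $f_1,f_2,f_3\in C_c^\infty(\mathbb R)$ as follows.

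- The function $f_1$ equals $\cos$ on $\mathcal I$, and $\int_{\mathcal I^c}(f_1'')^2\le1/4$. To obtain it, blend the cosine into its tangent line just outside each endpoint, and cut the line off very slowly.
- The function $f_2$ equals $f_1$ outside a compact subset of the interior of $\mathcal I$, and $2\int_{\mathcal I}(f_2')^2\le1/4$. This is possible because $f_1$ takes the same value at both endpoints.
- The function $f_3$ equals $f_1$ on a neighborhood of $\mathcal I$, and $\int_{\mathcal I^c}f_3^2\le1/4$.

Since $\int_{\mathcal I}(2\cos^2-2\sin^2)=-2$, we have
$$
\Theta:=\int_{\mathbb R}\big\{(f_1'')^2-2(f_1')^2+2(f_2')^2+f_3^2\big\}\le-\tfrac54 .
$$

Call a shift $u$ inner if its first coordinate lies in $L\mathcal I$, and outer otherwise. Each shift reveals $f$ only on an interval of length $1/K'$. For large $K'$, the envelopes $f_1$ and $f_3$ therefore give the same data at inner shifts, while $f_1$ and $f_2$ give the same data at outer shifts. Splitting the sums accordingly gives, for almost every $\theta$, valid sequences $S_1,\dots,S_4$ with
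$$
M_{f_1,\theta}=S_1+S_3,\qquad M_{f_2,\theta}=S_2+S_3,\qquad M_{f_3,\theta}=S_1+S_4 .
$$

**Step 4: four polynomials.** Put $a(\xi)=\cos\xi-\cos\theta$ and $w=L^{-1}\sin\theta$. The nonnegative polynomials
$$
p_1=(a^2-w^2)^2,\qquad p_2=2a^2w^2,\qquad p_3=a^4,\qquad p_4=w^4
$$
satisfy $p_1+p_2=p_3+p_4$. Consequently,
$$
\langle p_1-p_4,M_{f_1,\theta}\rangle+\langle p_2,M_{f_2,\theta}\rangle+\langle p_4,M_{f_3,\theta}\rangle=\sum_{e=1}^4\langle p_e,S_e\rangle\ge0. \tag{A.3}
$$

We evaluate the left side with $R$ in place of $M$. For $k=0,1,2$, we have $\langle a^{2k},R_{f,\theta}\rangle=\|\nabla_\theta^kf_L\|^2$, where
$$
(\nabla_\theta v)_t=\tfrac i2\sin\theta\,(v_{t+1}-v_{t-1})+\tfrac12\cos\theta\,(v_{t+1}-2v_t+v_{t-1}).
$$
By Taylor's formula, $L^{2k-1}\|\nabla_\theta^kf_L\|^2\to\sin^{2k}\theta\int_{\mathbb R}(f^{(k)})^2$ as $L\to\infty$, uniformly in $\theta$. The expression is thus $L^{-3}(\Theta\sin^4\theta+o(1))$. Its integral over $\theta$ is at most $-L^{-3}/4$ for large $K'$.

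The coefficients of the $p_e$ are bounded trigonometric polynomials in $\theta$ of degree at most $4$. Integrating (A.3) and using (A.2) therefore gives $0\le-L^{-3}/4+K\beta L$. Hence $\beta\ge cn_1^{-4}$. ∎

## Appendix B. Proof of Theorem 3.1

Here $K$ and $c$ denote positive constants that depend only on $m$ and $d$. Put $D=2md$, so that $2A-D=2d$. For $p\in\mathcal P_m$, define
$$
p^*(\omega)=\max_{|\xi-\omega|\le1/\ell}|p(\xi)|.
$$
The first lemma collects inequalities of Markov and Remez type; see Nazarov (1994) for quantitative versions in one variable.

**Lemma B.1** (Local behavior of polynomials). *Let $0\ne p\in\mathcal P_m$ and $\ell\ge1$.*

*(a) $|\partial_i\partial_jp|\le K\ell^2p^*$.*

*(b) $p^*(\xi)\le K(1+\ell|\xi-\omega|)^Dp^*(\omega)$ for all $\xi$ and $\omega$.*

*(c) For $R\ge1$ and $\eta>0$ there is $\delta=\delta(R,\eta,m,d)>0$ such that, for all $\omega$,*
$$
\operatorname{vol}\{\xi:|\xi-\omega|\le R/\ell,\ |p(\xi)|<\delta p^*(\omega)\}\le\eta\,\ell^{-d}.
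$$

*Proof.* For $v\in\mathbb R^d$, we can write
$$
F(v):=p(\omega+v/\ell)=e^{-im\sum_jv_j/\ell}\,P\big(\ell(e^{iv_1/\ell}-1),\dots,\ell(e^{iv_d/\ell}-1)\big),
$$
where $P$ is a complex polynomial of degree at most $2m$ in each variable. By homogeneity, we may assume that its coefficient vector has norm one.

Let $P$ range over all such polynomials and let $1/\ell$ range over $[0,1]$, with $F(v)=P(iv)$ at $1/\ell=0$. On this compact parameter set, $F$ and its derivatives vary continuously, uniformly on bounded sets of $v$. Each $F$ is analytic and not identically zero. Hence $c\le\max_{|v|\le1}|F|\le K$, and the second derivatives of $F$ at $0$ are bounded. Moreover $|F(v)|\le K(1+|v|)^D$, because $|\ell(e^{ix/\ell}-1)|\le|x|$. This proves (a) and (b).

If (c) failed, a subsequence of such functions would converge to an $F$ that vanishes on a set of positive measure in $\{|v|\le R\}$. This contradicts analyticity. ∎

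**Lemma B.2** ($Q$ controls concentration). *Let $y$ be finitely supported, and put $v^a=(y_{a+sj})_j$ for $a\in\{0,\dots,s-1\}^d$. For every Borel set $E\subset\mathbb T^d$,*
$$
\int_E|\hat y|^2\le\sum_a\min\Big\{\|v^a\|^2,\ (s^d\operatorname{vol}E)^{1/2}\|\hat v^a\|_{L^4}^2\Big\}
\le(s^d\operatorname{vol}E)^{1/2}\Big(\sum_aQ(v^a)+2\|y\|^2\Big).
$$

*Proof.* Let $E'=E+(2\pi/s)\mathbb Z^d$, so that $\operatorname{vol}E'\le s^d\operatorname{vol}E$. We have $\hat y(\xi)=\sum_ae^{-ia\cdot\xi}\hat v^a(s\xi)$. A function with period $2\pi/s$ in each variable is orthogonal to $e^{i(a-a')\cdot\xi}$ for $a\ne a'$. Hence
$$
\int_{E'}|\hat y|^2=\sum_a\int_{E'}|\hat v^a(s\xi)|^2\,d\xi .
$$
Parseval's identity and the Cauchy–Schwarz inequality give the first bound. For the second, (3.1) and $\|\hat v\|_{L^4}\ge\|v\|$ give, for $v\ne0$,
$$
Q(v)+2\|v\|^2\ge\|\hat v\|_{L^4}^4/\|v\|^2\ge\|\hat v\|_{L^4}^2 .\qquad∎
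$$

The next inequality is the central step. It holds for every array $z$.

**Lemma B.3** (Gain from the correction). *Let $z$ be a finitely supported real array and $I=|\hat z|^2$. For every nonnegative $p\in\mathcal P_m$,*
$$
c\int p^*I\le K\int pI+\int pZ_z .
$$

*Proof.* Assume $p\ne0$. Put $\varphi=\ell^d|\hat g|^2$, so that $|\hat y^\omega(\xi)|^2=\varphi(\xi-\omega)I(\xi)$. The formula $|\hat g(\xi)|=\prod_i\big|\sin(\ell\xi_i/2)/(\ell\sin(\xi_i/2))\big|^A$ shows that
$$
\varphi(\xi)\le K\ell^d(1+\ell|\xi|)^{-2A}\ \text{ for all }\xi,\qquad\varphi(\xi)\ge c\ell^d\ \text{ for }|\xi|\le1/\ell. \tag{B.1}
$$
In particular $\int\varphi\le K$. Lemma B.1(c), with $R=1$ and $\eta=\pi^{-d}/2$, yields $p*\varphi\ge c_1p^*$ for some $c_1=c_1(m,d)>0$.

Let $R\ge1$, to be fixed below. Let $E_\omega$ be the set in Lemma B.1(c) for this $R$ and $\eta=(A+1)^{-d}/16$. Then $s^d\operatorname{vol}E_\omega\le1/16$, and Lemma B.2 gives
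$$
\int_{E_\omega}|\hat y^\omega|^2\le\tfrac14Z_z(\omega)+\tfrac12\|y^\omega\|^2 .
$$
Equivalently,
$$
2\int\varphi(\xi-\omega)I(\xi)\,d\xi\le Z_z(\omega)+4\int_{E_\omega^c}\varphi(\xi-\omega)I(\xi)\,d\xi .
$$
Multiplying by $p(\omega)\ge0$ and integrating, we obtain
$$
2c_1\int p^*I\le\int pZ_z+4\int I(\xi)\int_{\{\omega:\,\xi\notin E_\omega\}}p(\omega)\varphi(\xi-\omega)\,d\omega\,d\xi. \tag{B.2}
$$

We split the inner integral. If $|\xi-\omega|\le R/\ell$ and $\xi\notin E_\omega$, then $p(\omega)\le p^*(\omega)\le p(\xi)/\delta$. This part is at most $Kp(\xi)/\delta$. By Lemma B.1(b) and (B.1), the part with $|\xi-\omega|>R/\ell$ is at most
$$
Kp^*(\xi)\int_{v\in\mathbb R^d,\,|v|>R}(1+|v|)^{-2d}\,dv\le KR^{-d}p^*(\xi),
$$
with $K$ independent of $R$. Choose $R$ so that $4KR^{-d}\le c_1$, and absorb this part into the left side of (B.2). Both $R$ and $\delta$ then depend only on $m$ and $d$. ∎

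**Lemma B.4** (Cost of removing the taper bias). *For $p\in\mathcal P_m$, let $\tilde p$ have coefficients $p_hH(0)/H(h)$. If $b/\ell$ exceeds a constant depending on $m$ and $d$, then $|\tilde p-p|\le K(\ell/b)\,p^*$.*

*Proof.* The even probability density $\rho=|\hat\tau|^2/H(0)$ is a product of $d$ copies of one density $\rho_1$. On $[-\pi,\pi]$, we have $\rho_1(x)\le Kb^{-1}x^{-2}(1+\ell|x|)^{-2A}$. Since $|\zeta|=\max_i|\zeta_i|$,
$$
\int(\ell|\zeta|)^2(1+\ell|\zeta|)^D\rho(\zeta)\,d\zeta\le d\int(\ell x)^2(1+\ell|x|)^D\rho_1(x)\,dx\le K\ell/b. \tag{B.3}
$$

The operator $Sq=q*\rho$ on $\mathcal P_m$ multiplies $q_h$ by $H(h)/H(0)$, so $\tilde p=S^{-1}p$. Assume $p\ne0$, and give $\mathcal P_m$ the norm $\|q\|_p=\max(|q|/p^*)$. If $\|q\|_p\le1$, then $q^*\le Kp^*$ by Lemma B.1(b). Taylor's formula and Lemma B.1(a) and (b) give
$$
|q(\xi+\zeta)+q(\xi-\zeta)-2q(\xi)|\le K(\ell|\zeta|)^2(1+\ell|\zeta|)^Dp^*(\xi).
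$$
By (B.3), the operator norm of $S-\mathrm{Id}$ is at most $K\ell/b$. When this is at most $1/2$, the Neumann series bounds the norm of $S^{-1}-\mathrm{Id}$ by $2K\ell/b$. The claim follows because $\|p\|_p\le1$. ∎

*Proof of Theorem 3.1(b).* Let $\epsilon=\sqrt{\ell/b}$, and let $p\in\mathcal P_m$ be nonnegative. Lemmas B.3 and B.4 give
$$
H(0)\langle p,\Phi_z\rangle=\int\tilde pI+\epsilon\int pZ_z\ge(1-K\epsilon)\int pI+(c\epsilon-K\epsilon^2)\int p^*I .
$$
Choose $K_1$ so large that both coefficients are positive for $b\ge K_1\ell$. Then $\langle p,\Phi_z\rangle\ge0$, with strict inequality if $p\ne0$ and $z\ne0$. By (2.1), each $\Phi_{z^{ij}}$ is valid, and so is their average. Taking $p=|\hat q|^2$ for real $q\ne0$ supported in $\{0,\dots,m\}^d$ gives strict positive definiteness. ∎

*Proof of Theorem 3.1(a).* The sets $u_i+\operatorname{supp}\tau$ are at mutual distance greater than $\ell$. Thus $z=z^{ij}$ has the law of $\tau(X-X')/\sqrt2$, where $X'$ is an independent copy of $X$. It follows that $\mathbb Er_z(h)=H(h)C(h)$.

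Fix $a$ and $\omega$. The variables $v_j=y^\omega_{a+sj}$ are linear forms in $X-X'$ over cubes at mutual distance at least $s-A(\ell-1)>\ell$. They are therefore independent, and each is symmetric. So the law of $v$ is unchanged when any one coordinate changes sign.

In each term of the sum in (3.1), the sets $\{j_1,j_2\}$ and $\{j_3,j_4\}$ are disjoint. They cannot both be singletons, because $j_1+j_2=j_3+j_4$. Some index thus occurs exactly once. Changing the sign of that coordinate reverses the term and preserves $\|v\|$. Hence $\mathbb EQ(v)=0$.

Each of the finitely many terms of $Q(v)$ is bounded by $\|v\|^2$. Second moments therefore justify these expectations and the use of Fubini's theorem in (3.3). We conclude that $\mathbb E\Phi_z(h)=C(h)$. ∎

## Appendix C. Proof of Theorem 3.2

Constants may now also depend on $B$. By location invariance, assume $\mu=0$. Expanding moments in cumulants gives, for deterministic weights $w$,
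$$
\mathbb E\Big|\sum_tw_tX_t\Big|^4\le K\|w\|^4,\qquad\operatorname{Var}\Big(\sum_tw_tX_{t+h}X_t\Big)\le K\|w\|^2. \tag{C.1}
$$
We also use $J\ge cN/b^d$ and $1/J\le Kb/n_*$.

**The nonlinear term.** Multiply the coordinates of a fixed array $v$ by independent random signs. Group the terms in (3.1) by the set of indices that occur exactly once. Different groups are orthogonal. Each group has at most $24$ terms, because a repeated index must be the midpoint of the other two. By Young's convolution inequality,
$$
\mathbb E_{\pm}Q^2\le\frac{24}{\|v\|^4}\sum_{j_1+j_2=j_3+j_4}|v_{j_1}v_{j_2}v_{j_3}v_{j_4}|^2\le24\sum_j|v_j|^4 .
$$

Apply this to the sublattice arrays, whose laws are sign invariant by Appendix B. Each has at most $K(b/\ell)^d$ nonzero entries. These have bounded fourth moments, by (C.1) and $\ell^d\|g\|^2=\int\varphi\le K$. Summing over the $s^d$ sublattices by Minkowski's inequality gives $\mathbb EZ_z(\omega)^2\le K(b\ell)^d$.

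The second term of (3.3) therefore has mean zero and variance at most $K(\ell/b)^{d+1}$. Disjoint pairs of blocks are independent. Its average in (3.4) thus has variance at most
$$
KJ^{-1}(\ell/b)^{d+1}\le K\ell^{d+1}/(bN).
$$

**The quadratic term.** Put $r_{ij}=\sum_t\tau_{t+h}\tau_tX_{u_i+t+h}X_{u_j+t}$. The average of the first term of (3.3) equals
$$
\frac1{JH(h)}\sum_ir_{ii}-\frac1{J(J-1)H(h)}\sum_{i<j}(r_{ij}+r_{ji}). \tag{C.2}
$$
The variables $r_{ij}+r_{ji}$, $i<j$, are centered and uncorrelated, with variances at most $Kb^d$. So the second part of (C.2) has second moment at most $KJ^{-2}b^{-d}\le Kb/(n_*N)$.

The first part is $\sum_tw_tX_{t+h}X_t$, where $w$ is a probability vector on the $N_h$ admissible sites and $w_t\le1/(JH(h))$. By (3.2),
$$
JH(h)\ge N\Big(1-\frac{b+s}{n_*}\Big)^d\Big(\frac{b-s}{b+s}\Big)^d .
$$
Both brackets are at least $1/3$. Hence, summing over the admissible sites,
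$$
\sum_t(w_t-N_h^{-1})^2=\|w\|^2-N_h^{-1}\le\frac1{JH(h)}-\frac1N\le\frac KN\Big(\frac\ell b+\frac b{n_*}\Big).
$$
By (C.1), a bound of the same form holds for the mean square of the centered difference between this part and $N_h^{-1}\sum_tX_{t+h}X_t$.

Finally, the last expression differs from $\widehat C(h)$ by three products of sample means. By (C.1), these have second moments at most $KN^{-2}\le Kb/(n_*N)$. Adding the four bounds proves the theorem. ∎

## Appendix D. Proof of Proposition 3.1

Consider arrays supported in a fixed set of $\nu$ points. By Young's inequality, the four-linear form underlying (3.1) is bounded by $\nu$ times the product of the norms of its arguments. The derivative of $Q$ at $v$ therefore has norm at most $6\nu\|v\|$, and
$$
|Q(v)-Q(v')|\le6\nu(\|v\|+\|v'\|)\|v-v'\| .
$$
In (3.3), we have $\nu\le K(b/\ell)^d$ and $\int\|y^\omega\|^2d\omega\le K\|z\|^2$. The Cauchy–Schwarz inequality gives
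$$
|\Phi_z(h)-\Phi_{z'}(h)|\le K(b/\ell)^d\,b^{-d}(\|z\|+\|z'\|)\|z-z'\|
$$
for all $z$ and $z'$ supported in $\operatorname{supp}\tau$.

The truncated field $X^\circ_t=\mu+\sum_{|j|\le\ell/2}\psi_j\varepsilon_{t-j}$ belongs to $\mathcal D_\ell$, and $\mathbb E(X_t-X_t^\circ)^2=\Delta_\ell^2C(0)$. Hence
$$
\mathbb E\big|\widehat C^\dagger[X](h)-\widehat C^\dagger[X^\circ](h)\big|\le K(b/\ell)^d\Delta_\ell C(0). \tag{D.1}
$$
The covariances of $X$ and $X^\circ$ differ by at most $2\Delta_\ell C(0)$. Part (a) now follows from Theorem 3.1(a).

In part (b), the condition $K_1\ell\le b\le n_*/3$ holds eventually, and the right side of (D.1) is $O(N^{-r})$ for every $r$. So is $\mathbb E|\widehat C[X](h)-\widehat C[X^\circ](h)|$, which is at most $K\Delta_\ell C(0)$. Since $\psi$ is absolutely summable, the fields $X^\circ$ satisfy Assumption 3.1 with a common $B$. Theorem 3.2 applied to $X^\circ$ gives a bound of order $1/\ell$, which tends to zero. ∎

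## Appendix E. Proof of Theorem 3.3

The notation in this appendix is local. Put $s=m+\ell+1$ and $V=\{0,\dots,m\}^d$, and let
$$
k=\lceil K_ds\log s\rceil,\qquad\Lambda=6ks^d,\qquad M=8m^2s^d\Lambda^2,\qquad b=20dM^2 .
$$
For a large enough constant $K_d$, depending only on $d$, we have $k\ge2$ and
$$
3^k\ge8s^{2d}(2M)^{2md}. \tag{E.1}
$$
Also $b=O(s^{6d+8}\log^4s)$. Under the hypothesis, the grid therefore contains two translates of $\{0,\dots,b\}^d$ at distance greater than $\ell$.

Let $z$ be their tapered difference as in (3.4), now with $\tau_t=\prod_i\binom b{t_i}$. Put $\kappa(h)=r_\tau(h)/r_\tau(0)$. Vandermonde's identity and a telescoping product give
$$
\frac1{\kappa(h)}=\prod_{i=1}^d\frac{(b+h_i)!\,(b-h_i)!}{b!^2}=\prod_{i=1}^d\prod_{j>b}\Big(1-\frac{h_i^2}{j^2}\Big)^{-1}=\sum_\alpha\gamma_\alpha h^\alpha, \tag{E.2}
$$
where $\gamma_0=1$ and all $\gamma_\alpha\ge0$.

**Step 1: a test with very small level.** For $a\in\{0,\dots,s-1\}^d$, let $z^a$ be the restriction of $z$ to the union of the cubes $a+sj-V$, $j\in\mathbb Z^d$. These cubes are at mutual distance greater than $\ell$. Under $\mathcal D_\ell$, the law of $z^a$ is thus invariant under sign changes of the individual cubes.

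The arrays $((q*z)_{a+sj})_j$ with $q\in\mathbb R^V$ form a space of dimension at most $s^d$, which is determined by $z^a$. Take an orthonormal basis $(e^r)$ of this space and put
$$
\Gamma_a=\Big\|\sum_r|\hat e^r|^2\Big\|_{L^2}.
$$
This number does not depend on the basis. By the Cauchy–Schwarz inequality, every $v$ in the space satisfies $\|\hat v\|_{L^4}^2\le\Gamma_a\|v\|^2$.

Random signs on the cubes act as random signs on the coordinates of each $e^r$. Since $k\ge2$, the inequalities of Minkowski and Khintchine give
$$
(\mathbb E_\pm\Gamma_a^k)^{1/k}\le\sum_r\Big(\int\mathbb E_\pm|\hat e^r|^{2k}\Big)^{1/k}\le2ks^d .
$$
Let $\chi_a=\mathbf 1\{\Gamma_a>\Lambda\}$, and let $\bar\chi_a$ be its average over the signs. Markov's inequality gives $\bar\chi_a\le3^{-k}$ for every data set. Put
$$
\nu=\sum_a\chi_a\|z^a\|^2,\qquad\bar\nu=\sum_a\bar\chi_a\|z^a\|^2\le s^d3^{-k}\|z\|^2 .
$$
Sign invariance gives $\mathbb E\nu=\mathbb E\bar\nu$. The location invariant estimator
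$$
T(h)=\frac1{r_\tau(0)}\Big\{\frac{r_z(h)}{\kappa(h)}+4(\nu-\bar\nu)\mathbf 1\{h=0\}\Big\}
$$
is therefore unbiased on $\mathcal D_\ell$.

**Step 2: a weighted Markov inequality.** Fix data with $z\ne0$. Put $I'=|\hat z|^2+4\nu$ and, for $q\in\mathbb R^V$,
$$
\|q\|_*^2=\int|\hat q|^2I'=\|q*z\|^2+4\nu\|q\|^2 .
$$
Suppose that $s^d\operatorname{vol}E\le(2\Lambda)^{-2}$. Apply the first bound of Lemma B.2, which holds for any $s$, to $y=q*z$. The sublattices with $\chi_a=0$ contribute at most $\|q*z\|^2/2$. The others contribute at most $\nu\|q\|^2$, since $\|v^a\|\le\|q\|\,\|z^a\|$. Moreover $4\nu\int_E|\hat q|^2\le\nu\|q\|^2$, since $|\hat q|^2\le s^d\|q\|^2$. Therefore
$$
\int_E|\hat q|^2I'\le\tfrac12\|q\|_*^2\qquad\text{for all }q\in\mathbb R^V. \tag{E.3}
$$

Let $(D_iq)_u=u_iq_u$ and $E=\{|\widehat{D_iq}|>\tfrac M2|\hat q|\}$. With the other variables fixed, $\hat q$ is a polynomial of degree at most $m$ in $\zeta=e^{-i\xi_i}$. If it is identically zero, the corresponding section of $E$ is empty. Otherwise $\widehat{D_iq}/\hat q=\sum_r\zeta/(\zeta-\zeta_r)$, where the $\zeta_r$ are its roots. On $E$, the point $\zeta$ then lies within $2m/M$ of a root.

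Hence $\operatorname{vol}E\le2m^2/M=s^{-d}(2\Lambda)^{-2}$. Applying (E.3) to $D_iq$ gives $\|D_iq\|_*^2\le\frac12\|D_iq\|_*^2+\frac{M^2}4\|q\|_*^2$, and so
$$
\|D_iq\|_*\le M\|q\|_* . \tag{E.4}
$$

**Step 3: positivity.** Let $r'(h)=r_z(h)+4\nu\mathbf 1\{h=0\}$. The matrix $\Sigma(r')$ represents the inner product of $\|\cdot\|_*$. By (E.4) and the binomial formula,
$$
\Big|\sum_{u,v\in V}q_uq_v(u-v)^\alpha r'(u-v)\Big|\le(2M)^{\alpha_1+\dots+\alpha_d}\|q\|_*^2 .
$$
By (E.2),
$$
\sum_{\alpha\ne0}\gamma_\alpha(2M)^{\alpha_1+\dots+\alpha_d}=\prod_{j>b}\Big(1-\frac{4M^2}{j^2}\Big)^{-d}-1\le e^{8dM^2/b}-1<\tfrac12 .
$$
Since $\kappa(0)=1$, these two bounds yield
$$
r_\tau(0)\,q^\top\Sigma(T)q\ge\tfrac12\|q\|_*^2-4\bar\nu\|q\|^2. \tag{E.5}
$$

For $u\in V$, the operator $\prod_{i=1}^d\prod_{0\le j\le m,\ j\ne u_i}(D_i-j)/(u_i-j)$ deletes all entries of $q$ except $q_u$. By (E.4), it has norm at most $(2M)^{md}$ with respect to $\|\cdot\|_*$. Thus $|q_u|\,\|z\|\le(2M)^{md}\|q\|_*$. Squaring, summing over $u$ and using (E.1), we get
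$$
\tfrac12\|q\|_*^2\ge\tfrac12s^{-d}(2M)^{-2md}\|z\|^2\|q\|^2\ge4s^d3^{-k}\|z\|^2\|q\|^2\ge4\bar\nu\|q\|^2 .
$$
By (E.5), $\Sigma(T)$ is positive semidefinite. If $z=0$, then $T=0$. For $d=1$, positive semidefiniteness of $\Sigma(T)$ is equivalent to validity. ∎
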